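# Committee Monotonicity and Inclusion PSC by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Lederer, Peters, Peters, and Ritossa showed that their Solid Coalition Refinement (SCR) rule is committee monotone and satisfies inclusion proportionality for solid coalitions (IPSC) with the Droop quota, even when voters report weak preferences. Their proof constructs a payment scheme for the winners. We give a shorter, self-contained proof of the same theorem that uses no budgets, prices, or payments. It consists of one counting inequality, proved by induction on the number of seats, which extends the classical argument that the D'Hondt method satisfies lower quota.

## 1 Introduction

A committee elected from ranked ballots is often expected to be proportional: a large group of voters with common favorites should see a corresponding number of them elected. The standard formalization is Dummett's (1984) *proportionality for solid coalitions* (PSC), and *inclusion PSC* (IPSC) extends it to ballots with ties (Aziz and Lee, 2021). When the number of seats is not known in advance, one also wants *committee monotonicity*, so that adding a seat never unseats a winner. The Single Transferable Vote meets the first requirement but not the second (Elkind et al., 2017).

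Aziz et al. (2025) reconciled the two requirements with the Solid Coalition Refinement (SCR) rule. Their main result (Theorem 5.5 of their paper) is that SCR is committee monotone and satisfies IPSC for all weak preference profiles. Committee monotonicity is immediate from the definition of the rule. For IPSC, they give every voter a budget, price the candidates at the Droop quota, and build a payment scheme round by round, subject to an invariant on what each underrepresented coalition may have paid for.

**Contributions.** We prove this theorem by a direct count (Theorem 5.2). The rule, the preference domain, and the quota are unchanged, and ties in the rule may be broken in any way that does not depend on the committee size.

The idea is to consider several coalitions at once. Take a nonempty family of coalitions, each of which has an unelected candidate and would have at least $q$ voters per representative even after gaining one more. We show that

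$$q\cdot\#\{\text{winners representing no coalition in the family}\}\;\le\;\#\{\text{voters in no coalition in the family}\}.$$

For a single coalition, this gives IPSC. For arbitrary families, it has a short inductive proof (Lemma 5.1): if the last winner represents nobody in the family, then the round that elected it supplies a new, disjoint coalition to add to the family. We use no earlier result as a black box.

## 2 Related Work

**Proportional Representation and Committee Monotonicity.** For strict preferences, Aziz et al. (2025) also obtain both axioms by running any PSC rule in reverse, deleting one candidate at a time. That argument is short, but they show that the construction can fail IPSC when ballots contain ties, and it says nothing about SCR. For weak preferences, Kaźmierowski et al. (2026) introduce a different rule, PACT, which satisfies both axioms and runs in polynomial time. It maintains a payment schedule at each of a continuum of budget levels.

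**Proofs for SCR.** Kwacz et al. (2026) extend SCR to feasibility constraints and prove it proportional for matroids. As they explain, their bound on underrepresentation largely follows the payment argument of Aziz et al. We know of no earlier proof for SCR that avoids payments.

**Sources of Our Argument.** The rule and its underrepresentation values are due to Aziz et al. (2025). So is the observation about overlapping coalitions on which our proof relies: if a voter belongs to two coalitions, and the winner is in the candidate set of the first but does not represent the second, then the second set is contained in the first. The count is modeled on the lower quota property of the D'Hondt method (see Balinski and Young, 2001). For a single coalition, our inequality compares its claim with that of the remaining voters, as do the axioms of Masařík et al. (2024), Kwacz et al. (2026), and Kaźmierowski et al. (2026). Our contribution is the inequality for families and its inductive proof.

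## 3 Preliminaries

There are $n\ge1$ voters, forming a set $N$, and $m$ candidates, forming a set $C$. A *profile* $R$ gives each voter $i$ a complete and transitive relation $\succsim_i$ on $C$, with strict part $\succ_i$ and indifference $\sim_i$. A *committee voting rule* $f$ assigns to each profile $R$ and each $k\in\{1,\dots,m\}$ a set $f(R,k)$ of $k$ candidates.

### 3.1 Committee Monotonicity

**Definition 3.1 (Committee monotonicity).** A rule $f$ is *committee monotone* if $f(R,k)\subseteq f(R,k+1)$ for every profile $R$ and every $k<m$.

### 3.2 Proportionality for Solid Coalitions

Voter $i$ *supports* a set $X\subseteq C$ if $x\succsim_i c$ whenever $x\in X$ and $c\notin X$. A *generalized solid coalition*, or *coalition* for short, is a pair $(S,X)$ in which $S$ is a nonempty set of voters who all support $X$. The candidates that count as its representatives form its *periphery*

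$$\operatorname{periph}_S(X)=\{c\in C: c\succsim_i x\text{ for some }i\in S\text{ and }x\in X\}.$$

Note that $X\subseteq\operatorname{periph}_S(X)$.

**Definition 3.2 (Inclusion PSC; Aziz and Lee, 2021).** A committee $W$ of size $k$ satisfies *IPSC* if, for every coalition $(S,X)$ and every integer $\ell\ge1$ with $|S|>\ell\cdot\frac{n}{k+1}$,

$$X\subseteq W\quad\text{or}\quad|W\cap\operatorname{periph}_S(X)|\ge\ell.$$

A rule satisfies IPSC if all committees it returns do.

Under strict preferences, the periphery equals $X$ and IPSC is PSC. The definition uses the Droop quota $\frac{n}{k+1}$, and it implies the variants based on the Hare quota $\frac nk$.

## 4 The Solid Coalition Refinement Rule

In the D'Hondt method, a party with $v$ votes and $s$ seats bids $v/(s+1)$ for the next seat, and the highest bid wins. SCR lets coalitions bid in the same way. Given a set $W$ of winners, the *underrepresentation value* of $(S,X)$ is

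$$\rho(W,S,X)=\frac{|S|}{|W\cap\operatorname{periph}_S(X)|+1}.$$

**Definition 4.1 (SCR; Aziz et al., 2025).** Let $W_0=\emptyset$. Round $t\in\{1,\dots,m\}$ starts from $D_0=C$ and performs steps $j=1,2,\dots$ as long as $|D_{j-1}\setminus W_{t-1}|>1$.

- In step $j$, a coalition $(S,X)$ is *eligible* if $X\subsetneq D_{j-1}$ and $X\not\subseteq W_{t-1}$. The rule chooses an eligible coalition $(S_j,D_j)$ that maximizes $\rho(W_{t-1},\cdot,\cdot)$.
- When the steps end, the last set $D_r$ contains a single candidate $c_t$ outside $W_{t-1}$. The rule sets $W_t=W_{t-1}\cup\{c_t\}$.

For committee size $k$, SCR returns $W_k$. Ties are broken independently of $k$, for instance by a fixed order on candidate sets.

**Example 4.2.** Consider nine voters with the following preferences.

| Voters | Preference |
|---|---|
| 1, 2, 3 | $a\succ b\succ c\succ d$ |
| 4, 5 | $b\succ a\succ c\succ d$ |
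| 6, 7, 8, 9 | $c\succ a\sim b\succ d$ |

The first round chooses $D_1=\{a,b,c\}$, $D_2=\{a,b\}$, and $D_3=\{a\}$, supported by $9$, $5$, and $3$ voters, respectively. Hence $c_1=a$.

For completeness, we check that the rule never gets stuck, as Aziz et al. also do (their Proposition 5.4).

**Proposition 4.3.** *SCR is well-defined, and $|W_t|=t$ for all $t$.*

*Proof.* Consider step $j$ of round $t$. Some voter $i$ supports $D_{j-1}$: any voter if $j=1$, and any member of $S_{j-1}$ otherwise. Let $d$ be one of her favorite candidates in $D_{j-1}\setminus W_{t-1}$, and let $X=\{d\}\cup\{c:c\succ_i d\}$. Then $i$ supports $X$, we have $X\subseteq D_{j-1}$, and $X\setminus W_{t-1}=\{d\}$. Since $|D_{j-1}\setminus W_{t-1}|>1$, the coalition $(\{i\},X)$ is eligible. Thus every step can be carried out. The sets $D_j$ shrink strictly and each contains a candidate outside $W_{t-1}$, so the round ends with exactly one such candidate. ∎

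## 5 Proportionality of the SCR Rule

As motivation, recall why the D'Hondt method satisfies lower quota. Suppose that after $k$ seats, some party has $v$ of the $n$ votes and $s$ seats, and let $q=v/(s+1)$. Every other party that holds a seat won its last one with a bid of at least $q$, so it has at least $q$ votes per seat. Summing over these parties gives $q(k-s)\le n-v$, that is, $q(k+1)\le n$.

For SCR, we cannot sum over all coalitions, because they share voters. We instead collect disjoint coalitions while undoing the rounds one at a time.

Fix a profile. Call a coalition $(S,X)$ *$q$-underrepresented* by $W$ if $X\not\subseteq W$ and $\rho(W,S,X)\ge q$. Such a coalition is also $q$-underrepresented by every subset of $W$. For a family $\mathcal F$ of coalitions, write

$$N(\mathcal F)=\bigcup_{(S,X)\in\mathcal F}S\qquad\text{and}\qquad P(\mathcal F)=\bigcup_{(S,X)\in\mathcal F}\operatorname{periph}_S(X).$$

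**Lemma 5.1.** *Let $q>0$ and $t\in\{0,\dots,m\}$. Every nonempty family $\mathcal F$ of coalitions that are $q$-underrepresented by $W_t$ satisfies*

$$q\,|W_t\setminus P(\mathcal F)|\;\le\;n-|N(\mathcal F)|.$$

*Proof.* We use induction on $t$, for all families at once. For $t=0$, the left side is zero. Let $t\ge1$. The members of $\mathcal F$ are also $q$-underrepresented by $W_{t-1}$, so if $c_t\in P(\mathcal F)$, the claim is just the induction hypothesis. Assume therefore that $c_t\notin P(\mathcal F)$.

Let $C=D_0\supsetneq\dots\supsetneq D_r$ be the sets of round $t$, all of which contain $c_t$. The candidate set of each coalition in $\mathcal F$ is contained in $D_0$, but not in $D_r$, because $D_r\subseteq W_t$. Let $j\ge1$ be the first index such that $D_j$ contains none of these candidate sets. The coalition $(S_j,D_j)$ has two properties.

(i) *It is $q$-underrepresented by $W_{t-1}$.* By the choice of $j$, some $(S,X)\in\mathcal F$ has $X\subseteq D_{j-1}$. The inclusion is strict because $c_t\notin P(\mathcal F)\supseteq X$. So $(S,X)$ was eligible in step $j$, and $\rho(W_{t-1},S_j,D_j)\ge\rho(W_{t-1},S,X)\ge q$. Also, $c_t\in D_j\setminus W_{t-1}$.

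(ii) *$S_j$ is disjoint from $N(\mathcal F)$.* Suppose that $i\in S_j\cap S$ for some $(S,X)\in\mathcal F$. By the choice of $j$, there is an $x\in X\setminus D_j$. Since $i$ supports $D_j$, we have $c_t\succsim_i x$. Hence $c_t\in\operatorname{periph}_S(X)$, contrary to our assumption.

By (i), the induction hypothesis applies to $\mathcal F'=\mathcal F\cup\{(S_j,D_j)\}$. A candidate in $W_t\setminus P(\mathcal F)$ lies in $W_{t-1}\setminus P(\mathcal F')$, lies in $W_{t-1}\cap\operatorname{periph}_{S_j}(D_j)$, or is $c_t$. Therefore

$$\begin{aligned}
q\,|W_t\setminus P(\mathcal F)|
&\le q\,|W_{t-1}\setminus P(\mathcal F')|+q\,\bigl(|W_{t-1}\cap\operatorname{periph}_{S_j}(D_j)|+1\bigr)\\
&\le \bigl(n-|N(\mathcal F')|\bigr)+|S_j|\\
&= n-|N(\mathcal F)|.
\end{aligned}$$

The second line uses the induction hypothesis and (i), and the third uses (ii). ∎

**Theorem 5.2 (Aziz et al., 2025).** *On the domain of all weak preference profiles, SCR is committee monotone and satisfies IPSC.*

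*Proof.* The sets $W_1\subseteq\dots\subseteq W_m$ do not depend on the target size, so SCR is committee monotone.

For IPSC, let $(S,X)$ be a coalition with $X\not\subseteq W_k$ and $|W_k\cap\operatorname{periph}_S(X)|\le\ell-1$. It is $q$-underrepresented by $W_k$ for $q=|S|/\ell$. Lemma 5.1, applied to $\mathcal F=\{(S,X)\}$, gives

$$q(k-\ell+1)\le n-|S|=n-q\ell.$$

Thus $q\le\frac{n}{k+1}$, that is, $|S|\le\ell\cdot\frac{n}{k+1}$. So no coalition violates IPSC. ∎

**Example 5.3.** The choice of $j$ in Lemma 5.1 matters. In Example 4.2, take $t=1$, $q=4$, and the family consisting of $(\{6,7,8,9\},\{c\})$. The first coalition chosen in the round contains all voters, so it fails (ii). The last one has value $3$, so it fails (i). The proof takes the step at which $c$ is dropped and obtains $(\{1,\dots,5\},\{a,b\})$, which has both properties.

## 6 Conclusions

We have derived the proportionality of SCR for weak preferences from one inequality and the observation on overlapping coalitions that already underlies the original proof. The remaining parts of that proof are no longer needed. There is no payment scheme to construct, and there are no invariants on spending or nonnegative budgets to maintain. Rounds in which no coalition is underrepresented need no separate treatment, and no leftover money has to be accounted for at the end. The Droop quota plays no role in the induction and appears only in the final rearrangement, as it does for the D'Hondt method.

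Our argument does not address the cost of computing SCR under weak preferences. It would be interesting to know whether a polynomial-time rule such as PACT admits a similar count.
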